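# Short Proofs for Independence-driven Importance Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhang, Shen, Zhang and Cui (2022) explain independence-driven importance weighting as feature selection. At the population level, weighted least squares picks out the **minimal stable variable set**, and a non-asymptotic bound controls the error from finite samples and estimated weights. We give short proofs of both parts. Identification follows by differentiating the mean outcome along an exponential tilt of the weights. The non-asymptotic bound follows from the normal equation and two exponential moment estimates, with the original constants, sample size and confidence level. No concentration inequality or perturbation theorem is quoted, and the $o(1/n)$ term is zero beyond an explicit sample size. One correction is necessary: a zero-mean constraint makes the printed existence statement for identifying weights false. We prove it with the features centered after weighting, which is the form that the original argument addresses.

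## 1 Introduction

Under covariate shift, the law of the features changes between training and testing, and the conditional law of the outcome does not. Independence-driven importance weighting (IW) handles an unknown shift in two steps (Shen et al., 2020; Kuang et al., 2020). It reweights the data to make the features independent, and then runs weighted least squares (WLS).

Xu et al. (2022) analyze which coefficients survive this procedure. Their main result has a population part (their Theorems 5.1 and 5.2) and a non-asymptotic part (their Theorem 5.3). We reprove both under the same theorem numbers.

### 1.1 Overview of Results

**Theorem 1.1 (Informal version of Theorems 5.1 and 5.2).** *With exact weights, infinite samples, and features centered in the weighted distribution,*

- *every weighting function that makes the features independent gives coefficient zero to all variables outside the minimal stable variable set, and*
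- *almost every member of an explicit family of such functions gives nonzero coefficients to all variables inside it.*

The proof identifies the $i$-th coefficient, up to a positive factor, with the $i$-th partial derivative of one analytic function.

**Theorem 1.2 (Informal version of Theorem 5.3).** *With $n$ samples and weights of mean squared error $\epsilon^2$, the squared error of the coefficients is $O(1/n+\epsilon^2)$ with high probability, with the constants of Xu et al.*

The original proof splits this error into noise, approximation error and weight error, using two intermediate coefficient vectors. It takes seven propositions and an auxiliary theorem. It also imports matrix Bernstein, vector Bernstein, a tail bound for quadratic forms, and a perturbation bound for linear systems.

We write the empirical normal equation directly around the target coefficients. The weight error is then the mean of a single random vector, and Cauchy–Schwarz bounds it. Noise and approximation error together form the fluctuation of that vector, and one exponential moment bounds both. Two short lemmas suffice, and the only quoted tool is the Golden–Thompson trace inequality.

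### 1.2 Related Works

**Independence-driven IW.** The setting and the results being reproved are due to Xu et al. (2022). Yu et al. (2023) quote the population result, defining the class of weights by independence alone. We know of no later proof of these theorems.

**Least squares with random design.** The original non-asymptotic proof adapts Hsu et al. (2014). Reducing least squares to a Gram matrix and a score vector is standard (Oliveira, 2016; Ostrovskii and Bach, 2021). Our Gram matrix lemma is the argument of Ahlswede and Winter (2002). Our score lemma combines two known devices. One is to compensate an exponential by both the empirical and the expected squares (Bercu and Touati, 2008; Delyon, 2009). The other is to average over a Gaussian parameter (de la Peña et al., 2004; Hsu et al., 2012). Our contribution is to apply them to the whole uncentered score, which removes the intermediate vectors.

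**Feature selection under product distributions.** On the Boolean cube, a generic product distribution is known to expose relevant variables (Kalai and Teng, 2008; Hellerstein et al., 2009). Russo's formula expresses the corresponding correlations as derivatives (see Arpe and Mossel, 2008). Our proof of Theorem 5.2 carries this idea to real features through exponential families.

## 2 Preliminaries

**Notations.** The features $X=(X_1,\dots,X_d)^T\in\mathbb R^d$ and the integrable outcome $Y\in\mathbb R$ have training law $P$. We write $\mathbb E$ for expectation under $P$ and $\hat{\mathbb E}$ for the average over $n$ i.i.d. samples. Put $m(X)=\mathbb E[Y\mid X]$, and let $X_{-i}$ be $X$ without its $i$-th entry. Norms are Euclidean for vectors and spectral for matrices.

**Basic assumption.** Statements about the minimal stable variable set use the following condition.

**Assumption 2.1 (Strictly positive density).** The law of $X$ has a strictly positive density with respect to a product measure. Equivalently, it has the same null sets as the product $\mu=\mu_1\otimes\dots\otimes\mu_d$ of its marginals.

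## 3 Minimal Stable Variable Set

**Definition 3.1 (Xu et al., 2022).** A subset $S$ of the features is *stable* if $\mathbb E[Y\mid S]=\mathbb E[Y\mid X]$ almost surely.

We need their Theorem 3.2 in the following form, which we also prove.

**Theorem 3.1.** *Under Assumption 2.1, the stable sets are exactly the supersets of one set, $\operatorname{MinStable}(Y)$. A feature $X_i$ lies outside this set if and only if $m(X)$ is almost surely a function of $X_{-i}$.*

## 4 Independence-driven IW Algorithms

### 4.1 Weighting Functions

Let $\mathcal W$ consist of the functions $w>0$ with $\mathbb E[w(X)]=1$. A subscript $w$ on an expectation, variance or covariance refers to the weighted law $w(X)\,dP$.

Let $\mathcal W_{\rm ind}$ consist of those $w\in\mathcal W$ under which the features are mutually independent and $\|X\|^2$, $|Y|$ and $\|XY\|$ are integrable. The moment conditions say only that the coefficients below are defined. They follow from the second moment conditions in Theorem 5.1 of Xu et al. The class printed in that paper also constrains the mean:
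$$\mathcal W_\perp=\{w\in\mathcal W_{\rm ind}:\ \mathbb E_w[X]=0\}.$$

### 4.2 Weighted Least Squares

With $\Sigma_w=\mathbb E[wXX^T]$ and $\hat\Sigma_w=\hat{\mathbb E}[wXX^T]$, the population and empirical solutions are
$$\beta_w=\Sigma_w^{-1}\mathbb E[wXY],\qquad \hat\beta_w=\hat\Sigma_w^{-1}\hat{\mathbb E}[wXY].$$

For $w\in\mathcal W_{\rm ind}$, let $\beta^c_w$ be the population solution for the centered features $X-\mathbb E_w[X]$. This is the slope of WLS with an intercept. Whenever it appears, we assume that no feature is constant, as invertibility requires. The weighted covariance matrix is diagonal and $w$ depends only on $X$, so
$$\beta^c_w(X_i)=\frac{\operatorname{Cov}_w(X_i,Y)}{\operatorname{Var}_w(X_i)}=\frac{\operatorname{Cov}_w(X_i,m(X))}{\operatorname{Var}_w(X_i)}.\tag{1}$$
For $w\in\mathcal W_\perp$ we have $\beta_w^c=\beta_w$.

## 5 Theoretical Analysis

### 5.1 Population Level Properties

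**Theorem 5.1.** *Under Assumption 2.1, if $X_i\notin\operatorname{MinStable}(Y)$, then $\beta^c_w(X_i)=0$ for every $w\in\mathcal W_{\rm ind}$. In particular, $\beta_w(X_i)=0$ for every $w\in\mathcal W_\perp$.*

The printed converse says that each variable in $\operatorname{MinStable}(Y)$ has a nonzero coefficient for some $w\in\mathcal W_\perp$. This is false.

**Example 5.1.** Let $X$ be uniform on $[-1,1]^2$ and let $Y=X_1X_2$, so that $\operatorname{MinStable}(Y)=\{X_1,X_2\}$. Every $w\in\mathcal W_\perp$ gives $\mathbb E_w[X_1Y]=\mathbb E_w[X_1^2]\,\mathbb E_w[X_2]=0$, and likewise $\mathbb E_w[X_2Y]=0$. Thus $\beta_w=0$ on all of $\mathcal W_\perp$.

The original argument never imposes the zero-mean constraint, and the coefficient it computes is (1). We prove that version, with one weighting function serving all variables at once.

**Theorem 5.2.** *Under Assumption 2.1, take any $w_*\in\mathcal W_{\rm ind}$ and define $w_\theta\in\mathcal W$ by*
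$$w_\theta(x)\ \propto\ w_*(x)\exp\big(\langle\theta,x\rangle-\|x\|^2\big),\qquad\theta\in\mathbb R^d.$$
*Then $w_\theta\in\mathcal W_{\rm ind}$, and for Lebesgue-almost every $\theta$,*
$$\{X_i:\beta^c_{w_\theta}(X_i)\ne0\}=\operatorname{MinStable}(Y).$$

**Remark 5.1.** The existence of $w_*$ is necessary, since otherwise there is no coefficient to discuss. It holds, for example, when $\mathbb E[|Y|\mid X]$ grows at most polynomially: take $w_*\propto e^{-\|x\|^2}\,d\mu/dP_X$.

### 5.2 Non-asymptotic Properties

Fix $w\in\mathcal W$ and an estimate $\hat w\ge0$ of it. As in the original proof, $\hat w$ is a fixed function. An estimate fitted on independent data is covered by conditioning. Let $a(X)=m(X)-\langle\beta_w,X\rangle$ be the approximation error. The following six assumptions are those of Xu et al., with $C$, $\Lambda$, $\delta$ standing for their $C_w$, $\Lambda_w$, $\delta_{\hat w}$.

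**Assumption 5.1 (Covariates).** $\|X\|\le B$ almost surely.

**Assumption 5.2 (Approximation error).** $|a(X)|\le C$ almost surely, where $C>0$.

**Assumption 5.3 (Noise).** $\mathbb E[e^{s(Y-m(X))}\mid X]\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$, almost surely.

**Assumption 5.4 (Non-degeneracy).** $\Lambda:=\lambda_{\min}(\Sigma_w)>0$.

**Assumption 5.5 (Weight error).** With $\epsilon^2=\mathbb E[(\hat w-w)^2]$, we have $\lambda:=\Lambda-\epsilon\sqrt{\mathbb E\|X\|^4}>0$.

**Assumption 5.6 (Weight bound).** $\hat w(X)\le\delta$ almost surely.

The two parts of their bound are
$$T_1=\frac{4\delta\sigma^2(d+2\sqrt{td}+2t)}{n\lambda}+\frac{8\delta B^2C^2(1+\epsilon)(1+\sqrt{8t})^2}{n\lambda^2},\qquad T_2=\frac{4\epsilon^2M_w}{\lambda^2},$$
where
$$M_w=\|\beta_w\|^2\,\mathbb E\|X\|^4+\frac{\|\Sigma_w\|^2\|\beta_w\|^2}{\|\mathbb E[wXY]\|^2}\,\mathbb E\|XY\|^2 .$$
The last fraction is at least $1$, because $\mathbb E[wXY]=\Sigma_w\beta_w$. We read it as $1$ when $\beta_w=0$.

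**Theorem 5.3.** *Suppose Assumptions 5.1–5.6 hold. Let $t>0$ and $n\ge6\delta B^2(\log d+t)/\lambda$, and put*
$$\eta=\sqrt{\frac{4\delta B^2(\log d+t)}{n\lambda}}\le\sqrt{2/3}.$$
*With probability at least $1-3e^{-t}$, the matrix $\hat\Sigma_{\hat w}$ is invertible and*
$$\|\hat\beta_{\hat w}-\beta_w\|^2\ \le\ \frac{11+5\eta}{12(1-\eta)^2}\,(T_1+T_2)\ \le\ T_1+T_2+o(1/n).\tag{2}$$
*The $o(1/n)$ term can be taken to be zero once $n\ge3600\,\delta B^2(\log d+t)/\lambda$.*

*If also Assumption 2.1 holds and $w\in\mathcal W_\perp$, let $S=\operatorname{MinStable}(Y)$ and let $V$ be the remaining features. Then*
$$\|\hat\beta_{\hat w}-\beta_w\|^2=\|\hat\beta_{\hat w}(V)\|^2+\|\hat\beta_{\hat w}(S)-\beta_w(S)\|^2,$$
*so both summands obey (2).*

**Remark 5.2.** The proof gives the sharper estimate
$$\|\hat\beta_{\hat w}-\beta_w\|\le\frac1{1-\eta}\left(\sqrt{\frac{5(1+\eta)\delta(\sigma^2+2C^2)(d+2t)}{3n\lambda}}+\frac{\epsilon\sqrt{\mathbb E[a^2\|X\|^2]}}{\lambda}\right).$$
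Its last term, unlike $T_2$, vanishes when the linear model is correct.

## 6 Discussions

**Why the proof is shorter.** Passing through $\beta_{\hat w}$ centers the score, but it calls for a perturbation bound and for control of the residual $m-\langle\beta_{\hat w},X\rangle$. Assumption 5.2 concerns the residual at $\beta_w$, which the original proof uses in its place. Expanding around $\beta_w$ avoids both issues.

**Scope and limitations.** Theorems 5.1 and 5.3 contain the corresponding original statements. Theorem 5.2 departs from the printed one in how the features are centered, and Example 5.1 shows that a change is unavoidable. It gives no lower bound on the nonzero coefficients. Like the original argument, our proof of Theorem 5.3 does not cover weights fitted on the regression sample itself.

## A Omitted Proofs

### A.1 Proof of Theorem 3.1

Since $\mathbb E[Y\mid S]=\mathbb E[m(X)\mid S]$, the set $S$ is stable exactly when $m$ is $\mu$-almost everywhere a function of $S$. We may replace $m$ here by the bounded function $f=\arctan m$.

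Let $I_j$ integrate out $x_j$ against $\mu_j$. If $f$ is a function of $S$, then $I_jf=f$ for each $X_j\notin S$. Conversely, these equalities give $f=\big(\prod_{X_j\notin S}I_j\big)f$, which is a function of $S$. Both claims follow with $\operatorname{MinStable}(Y)=\{X_j:I_jf\ne f\text{ in }L^1(\mu)\}$. ∎

### A.2 Proof of Theorem 5.1

By Theorem 3.1, $m(X)$ is a function of $X_{-i}$. It is therefore independent of $X_i$ in the weighted law, and (1) vanishes. ∎

### A.3 Proof of Theorem 5.2

The ratio $w_\theta/w_*$ is a bounded product of positive functions of single coordinates. Hence $w_\theta\in\mathcal W_{\rm ind}$, and the weighted law of $X$ is a product $Q_\theta$ whose $j$-th factor depends only on $\theta_j$. By Lemma B.2, the function $F(\theta)=\int m\,dQ_\theta$ is real analytic, and
$$\partial_iF(\theta)=\operatorname{Cov}_{w_\theta}(X_i,m)=\operatorname{Var}_{w_\theta}(X_i)\,\beta^c_{w_\theta}(X_i).$$

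Suppose $\partial_iF\equiv0$. Let $\bar m(x_{-i})$ be the integral of $m$ over $x_i$ against the $i$-th factor of $Q_0$. Let $\theta'$ be $\theta$ with its $i$-th entry set to zero. By Fubini's theorem, for every $\theta$,
$$\int\bar m\,dQ_\theta=F(\theta')=F(\theta)=\int m\,dQ_\theta,$$
and the integrals converge absolutely. Thus $(m-\bar m)\,dQ_0$ has zero Laplace transform. Lemma B.2 gives $m=\bar m$ almost everywhere, so $X_i\notin\operatorname{MinStable}(Y)$.

Consequently, for each $X_i\in\operatorname{MinStable}(Y)$, the analytic function $\partial_iF$ is not identically zero. By Lemma B.3, these finitely many functions are all nonzero at almost every $\theta$. The other coefficients vanish by Theorem 5.1. ∎

### A.4 Proof of Theorem 5.3

Write $\Sigma=\Sigma_{\hat w}$. For a unit vector $v$, Cauchy–Schwarz gives
$$v^T\Sigma v\ge\Lambda-\mathbb E\big[|\hat w-w|\,\|X\|^2\big]\ge\lambda.$$
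Define the whitened feature, the residual, the Gram matrix and the score by
$$Z=\sqrt{\hat w}\,\Sigma^{-1/2}X,\qquad R=\sqrt{\hat w}\,(Y-\langle\beta_w,X\rangle),\qquad G=\hat{\mathbb E}[ZZ^T],\qquad g=\hat{\mathbb E}[ZR].$$
Then $\mathbb E[ZZ^T]=I$ and $\|Z\|^2\le\kappa:=\delta B^2/\lambda$. In particular, $\kappa\ge d\ge1$. Let $\mathcal E$ be the event $\|G-I\|\le\eta$.

**Lemma A.1.** $\Pr(\mathcal E^c)\le2e^{-t}$.

*Proof.* Fix a sign and put $A=\pm(ZZ^T-I)$, with sample copies $A_1,\dots,A_n$. Then $\mathbb EA=0$, $\|A\|\le\kappa$, and $\mathbb EA^2=\mathbb E[\|Z\|^2ZZ^T]-I\preceq\kappa I$.

Take $s=\eta/(2\kappa)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{sA}\preceq e^{s^2\kappa}I$. Removing one independent summand at a time with Lemma B.1 gives $\mathbb E\operatorname{tr}e^{s\sum_kA_k}\le d\,e^{ns^2\kappa}$. By Markov's inequality,
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_kA_k\big)>n\eta\Big)\le d\,e^{ns^2\kappa-ns\eta}=d\,e^{-n\eta^2/(4\kappa)}=e^{-t}.$$
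Add the bounds for the two signs. ∎

**Lemma A.2.** *Let $\nu=(1+\eta)\delta(\sigma^2+2C^2)$. Then*
$$\Pr\Big(\mathcal E\text{ and }\|g-\mathbb Eg\|^2>\frac{5\nu(d+2t)}{3n}\Big)\le e^{-t}.$$

*Proof.* For every real $u$, the bounds $\cosh u\le e^{u^2/2}$ and $e^x\ge1+x$ give
$$e^{u-u^2/2}\le2-e^{-u-u^2/2}\le1+u+u^2/2.$$
Fix $v\in\mathbb R^d$ and put $U=\sqrt{\hat w}\,a(X)\langle v,Z\rangle$. Then $\mathbb EU=\langle v,\mathbb Eg\rangle$ and $U^2\le\delta C^2\langle v,Z\rangle^2$. Integrating out the noise with Assumption 5.3 and then applying the scalar inequality, we get
$$\mathbb E\exp\Big(\langle v,Z\rangle R-\frac{\delta(\sigma^2+C^2)}2\langle v,Z\rangle^2\Big)\le\mathbb Ee^{U-U^2/2}\le\exp\Big(\langle v,\mathbb Eg\rangle+\frac{\delta C^2}2\|v\|^2\Big).$$
Multiply over the $n$ independent samples. On $\mathcal E$ we have $\sum_k\langle v,Z_k\rangle^2\le n(1+\eta)\|v\|^2$, so
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{n\langle v,\,g-\mathbb Eg\rangle}\big]\le e^{n\nu\|v\|^2/2}.$$
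Averaging both sides over $v\sim N\big(0,\frac2{3n\nu}I\big)$ yields
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{n\|g-\mathbb Eg\|^2/(3\nu)}\big]\le3^{d/2}.$$
Markov's inequality finishes the proof, since $\frac d2\log3+t\le\frac59(d+2t)$. ∎

*Proof of Theorem 5.3.* With probability at least $1-3e^{-t}$, the event $\mathcal E$ holds and $\|g-\mathbb Eg\|^2\le5\nu(d+2t)/(3n)$. In that case $\hat\Sigma_{\hat w}=\Sigma^{1/2}G\Sigma^{1/2}$ is invertible. The normal equation $\hat\Sigma_{\hat w}(\hat\beta_{\hat w}-\beta_w)=\Sigma^{1/2}g$ gives
$$\|\hat\beta_{\hat w}-\beta_w\|=\|\Sigma^{-1/2}G^{-1}g\|\le\frac{\|g-\mathbb Eg\|+\|\mathbb Eg\|}{(1-\eta)\sqrt\lambda}.\tag{3}$$

*The fluctuation.* We have $B^2\ge\operatorname{tr}\Sigma_w\ge d\lambda$ and $d(1+\sqrt{8t})^2\ge d+2t$. Hence $T_1\ge4\delta(\sigma^2+2C^2)(d+2t)/(n\lambda)$, and so
$$\frac{\|g-\mathbb Eg\|^2}\lambda\le\frac{5(1+\eta)}{12}\,T_1.$$

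*The mean.* The definition of $\beta_w$ says that $\mathbb E[waX]=0$, so $\mathbb Eg=\Sigma^{-1/2}\mathbb E[(\hat w-w)aX]$. By Cauchy–Schwarz and $a^2\le2\,\mathbb E[Y^2\mid X]+2\|\beta_w\|^2\|X\|^2$,
$$\frac{\|\mathbb Eg\|^2}\lambda\le\frac{\epsilon^2\,\mathbb E[a^2\|X\|^2]}{\lambda^2}\le\frac{2\epsilon^2M_w}{\lambda^2}=\frac12\,T_2.$$

Insert both bounds into (3) and use $(\sqrt{pT_1}+\sqrt{qT_2})^2\le(p+q)(T_1+T_2)$. This proves the first inequality in (2). Its prefactor is at most $1$ when $\eta\le1/30$, that is, when $n\ge3600\,\kappa(\log d+t)$. This proves the second inequality.

Finally, if $w\in\mathcal W_\perp$, then $\beta_w(V)=0$ by Theorem 5.1, which gives the stated decomposition. ∎

## B Important Lemmas

These classical facts are the only results quoted in the proofs.

**Lemma B.1 (Golden, 1965; Thompson, 1965).** *Real symmetric matrices $H$ and $K$ of the same size satisfy $\operatorname{tr}e^{H+K}\le\operatorname{tr}(e^He^K)$.*

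**Lemma B.2 (Laplace transforms; see Brown, 1986, Chapter 2).** *Let $Q$ be a probability measure on $\mathbb R^d$, and suppose that $L(\theta)=\int h(x)e^{\langle\theta,x\rangle}\,dQ(x)$ converges absolutely for every $\theta\in\mathbb R^d$. Then $L$ is real analytic and may be differentiated under the integral sign. If $L\equiv0$, then $h=0$ $Q$-almost everywhere.*

**Lemma B.3 (see Mityagin, 2020).** *A real analytic function on $\mathbb R^d$ that is not identically zero vanishes only on a Lebesgue-null set.*
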